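# Nonlinear Improvement of Subspace Exclusion Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hunn and Harrison proved optimality properties of subspace exclusion codes among linear coset codes for the binary erasure wiretap channel (BEWC). This work measures what is gained when linearity is dropped. Let $n$ be the blocklength, $\kappa$ the redundancy, and $\mu$ the number of randomly placed bits revealed to the eavesdropper. For $\kappa\ge5$, every subspace exclusion code has an explicit nonlinear modification with the same $\chi^2$ divergence and strictly smaller equivocation loss at every erasure probability in $(0,1)$. If $n\ge2^{\kappa-1}$ and both $\mu$ and $\kappa-\mu$ tend to infinity, the least loss of any decodable stochastic encoder is asymptotic to $2^{\mu-\kappa}/(2\ln2)$ bits, while that of a coset code is asymptotic to $2^{\mu-\kappa}$. For fixed $\mu\ge4$ and $2^{\kappa-1}\le n\le2^\kappa$, the least loss and least $\chi^2$ divergence of codes with equal, uniformly used bins are found asymptotically. It follows that codes excluding a subspace of fixed codimension at least two are not $\chi^2$-optimal in this class when $\kappa$ is large.

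## I. Introduction

Coset coding has been the standard way to communicate over a wiretap channel since the work of Wyner [1]. Few codes are known to be best at a given finite size, even on the BEWC. Hunn and Harrison [2] studied the *subspace exclusion codes*, a family that includes the simplex and augmented Hadamard codes. Within a constrained continuous model of linear codes, they proved that the whole family minimizes $\chi^2$ divergence and that these two members locally minimize equivocation loss. The two members have since been shown to minimize equivocation loss among all coset codes of their size [3] (see also [4]). Pathegama and Barg [4] proved that additive codes which are universally optimal in the sense of [5] minimize the order-two Rényi leakage, and they asked whether such arguments extend to Shannon leakage.

For general encoders, finite-length bounds are given in [6], and the exact secrecy exponent of random ensembles is given in [7]. Neither identifies the leakage of the best code when Eve sees fewer bits than the encoder has random bits.

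In this work, we compare the codes of [2] with nonlinear codes. The contributions are as follows: 1) for $\kappa\ge5$, a single transposition lowers the equivocation loss of any subspace exclusion code at every erasure probability, so the best linear codes just mentioned are not best codes; 2) a finite-length lower bound on equivocation loss is proved for all decodable stochastic encoders; 3) in a range of small leakage, this bound is shown to be sharp, and the cost of linearity is exactly a factor $2\ln2\approx1.386$ in the limit; 4) for a fixed number $\mu\ge4$ of revealed bits, both metrics are minimized asymptotically over binning codes, which shows where the $\chi^2$ optimality in [2] depends on linearity.

Several ingredients come from earlier work. Nonlinear codes can have smaller decoding error than linear codes on the erasure channel [8]. Nonregular factorial designs spread a fixed amount of aliasing over many small correlations [9], and this is the source of the gain here. Our constructions use the switching of [10] and a twisted Kronecker product as in [11]. The converse uses the covariance increment from pinning arguments [12], [13]. Gram matrices are bounded through their kernels in [14], [15], and orthogonal unions of simplices are studied as energy minimizers in [16]. To our knowledge, Theorems 1–4 and the matrix inequalities of Lemma 4 are new.

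## II. Background

### A. Secrecy Codes

The message $M$ is uniform on $2^{n-\kappa}$ values, and we put $N=2^\kappa$. A *secrecy code* is any random map from $M$ to $X\in\{0,1\}^n$ such that $M$ is a function of $X$. A *binning code* partitions $\{0,1\}^n$ into bins of $N$ words and sends a uniform word from bin $M$. A *coset code* is a binning code whose bins are the cosets of a linear code.

### B. Code Performance Characterization

Eve observes $Z=(R,X_R)$, where the set $R$ of revealed positions is independent of $(M,X)$. The equivocation loss is $I(M;Z)$ in bits, and the $\chi^2$ divergence is that of $p_{MZ}$ from $p_Mp_Z$. As in [2], these are written $L(\mu)$ and $\Lambda(\mu)$ when $R$ is a uniform set of size $\mu$. For erasure probability $\epsilon$ they are written $l(\epsilon)$ and $\lambda(\epsilon)$. The latter are the averages of the former over $\mu\sim\mathrm{Bin}(n,1-\epsilon)$.

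For a coset code, let $\nu$ be the nullity of the revealed columns of the generator matrix. Then $L=\mathbb E\nu$ and $\Lambda=\mathbb E2^\nu-1$ [2], so $L\le\Lambda$.

### C. Subspace Exclusion Codes

Let $U\subset\mathbb F_2^\kappa$ be a subspace of dimension $u<\kappa$. The subspace exclusion code has one generator column for each vector outside $U$, so $n=2^\kappa-2^u$. The simplex code has $u=0$, and the augmented Hadamard code has $u=\kappa-1$. We write
$$r=\frac1{2^{\kappa-u}-1},\qquad\text{so that}\qquad \frac Nn=1+r .$$

## III. Notation and Definitions

Bits are written as signs $\pm1$ wherever real arithmetic is applied to them.

### A. Functions of a Bin

Let $X$ be uniform on a list $\mathcal B$ of $N$ words, and put $f_R(z)=2^\mu\Pr[X_R=z]$. With $R$ and $z$ uniform, define
$$L_{\mathcal B}(\mu)=\mathbb E[f_R\log_2f_R],\qquad \Lambda_{\mathcal B}(\mu)=\mathbb E(f_R-1)^2 .$$
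Both are nondecreasing in $\mu$ and invariant under translation of $\mathcal B$. The output of a binning code is uniform, so its $L$ and $\Lambda$ are the averages of these quantities over its bins.

With $J(S)=\mathbb E\prod_{i\in S}X_i$, Parseval's identity gives
$$\Lambda_{\mathcal B}(\mu)=\sum_{j=1}^{\mu}\binom\mu j\,\mathbb E_{|S|=j}\,J(S)^2 .\tag{1}$$
For $f\ge0$ we have $f\ln f\le(f-1)+\frac12(f-1)^2+\frac12(1-f)_+^3$. For $f\ge1$ this is Taylor's theorem. For $f<1$ it follows from $f\ln f-(f-1)=\sum_{j\ge2}(1-f)^j/(j(j-1))$. Hence
$$2\ln2\cdot L_{\mathcal B}\le\Lambda_{\mathcal B}+\mathbb E(1-f_R)_+^3\le2\Lambda_{\mathcal B}.\tag{2}$$

The *Gram matrix* $A$ of $\mathcal B$ has entries $A_{aa'}=\langle x^{(a)},x^{(a')}\rangle/n$. It is positive semidefinite, with unit diagonal and rank at most $n$. For a subspace exclusion code, each row has $1/r$ entries equal to $-r$, and its other off-diagonal entries are zero. We use the potential
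$$g_\mu(y)=(1+y)^\mu-1-\mu y=y^2\sum_{j\ge0}(\mu-1-j)_+(1+y)^j .\tag{3}$$

### B. Conditional Biases

Given any secrecy code, reveal the positions in a uniformly random order. Let $R_j$ be the first $j$ positions, and let $\mathcal F_j=(M,R_j,X_{R_j})$. Define
$$B_j=\frac1{n-j}\sum_{i\notin R_j}\mathbb E[X_i\mid\mathcal F_j]^2,\qquad b_j=\mathbb EB_j,\qquad D_\mu=\mu-H(X_{R_\mu}\mid M,R_\mu).$$
The entropy of a sign with mean $\beta$ lies between $1-\beta^2$ and $1-\beta^2/(2\ln2)$. The chain rule therefore gives
$$\frac1{2\ln2}\sum_{j<\mu}b_j\le D_\mu\le\sum_{j<\mu}b_j .\tag{4}$$
For a binning code, $D_\mu=L(\mu)$. For a coset code, every conditional mean is $0$ or $\pm1$, so the second inequality in (4) is an equality.

### C. Switched Codes

For $y\in\mathbb F_2^d$ and $b\in\mathbb F_2$, let $\mathrm{RM}(y,b)=(v\cdot y+b)_{v\in\mathbb F_2^d}$. For a permutation $\pi$ of $\mathbb F_2^d$, let $\mathcal B_\pi$ consist of the words
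$$\begin{aligned}
&\big((v\cdot y)_{v\in\mathbb F_2^d\setminus U},\ \mathrm{RM}(\pi(y),b)\big), && d=\kappa-1, &&\text{if }u\le\kappa-2,\\
&\big(\mathrm{RM}(y,b'),\ \mathrm{RM}(\pi(y),b)\big), && d=\kappa-2, &&\text{if }u=\kappa-1 .
\end{aligned}$$
In the first case we choose coordinates so that $U\subset\mathbb F_2^d$. The identity permutation gives the subspace exclusion code.

The left part of a word determines $y$. Hence the translates of $\mathcal B_\pi$ by the words $(0,\mathrm{RM}(y',0))$ partition the product of the two linear component codes. Passing to the cosets of that product partitions $\{0,1\}^n$ into translates of $\mathcal B_\pi$.

The *switched code* is the binning code obtained when $\pi$ exchanges $0$ with one vector $e\ne0$ and fixes everything else.

### D. Switching Example

Take $\kappa=4$ and $u=0$, so $n=15$. The simplex code has $|J(S)|=1$ on 35 of its 455 triples of positions, and $J(S)=0$ on the rest. The switched code has $|J|=1$ on 19 triples and $|J|=\frac12$ on 64. In both codes every pair of bits is uniform. Both therefore have $\Lambda(3)=35/455$. However, with $h$ the binary entropy function, $L(3)$ falls from $35/455$ to
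$$\frac{19+64\,(1-h(1/4))}{455}\approx\frac{31.08}{455}.$$

## IV. Analytical Results

We first state five lemmas, whose proofs are in the appendices. The theorems are proved in this section.

### A. Supporting Lemmas

**Lemma 1.** *There is an absolute constant $C$ such that, for every secrecy code, all integers $2\le w\le\mu<n$, and all $0<x\le2^{\mu-H(X|M)}$,*
$$\sum_{j<\mu}b_j\ge x\Big(1-\frac{w+1}{2^w}-Cx^{1/3}\Big)-\frac{1}{n-\mu}\binom w2 .$$

*Proof:* See Appendix A.

**Lemma 2.** *Fix $\mu$. Uniformly over lists $\mathcal B$ of $N$ words of length $n\ge2\mu$,*
$$\big(1+O(1/n)\big)N\Lambda_{\mathcal B}(\mu)=g_\mu(1)-\binom\mu2\frac Nn+\frac\mu N\sum_{a,a'}A_{aa'}+\frac1N\sum_{a\ne a'}g_\mu(A_{aa'})+O(N/n^2).$$

*Proof:* See Appendix B.

**Lemma 3.** *Under the same assumptions,*
$$\Lambda_{\mathcal B}(\mu)\le\Big(2\ln2+O\big((L_{\mathcal B}(2)+1/n)^{1/6}\big)\Big)L_{\mathcal B}(\mu).$$

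*Proof:* See Appendix C.

**Lemma 4.** *Let $A$ be a symmetric $N\times N$ matrix with unit diagonal, entries in $[-1,1]$, and nullity at least an integer $m$. Then*
$$\sum_{a\ne a'}g_4(A_{aa'})\ge6m .\tag{5}$$
*If $m=Nr/(1+r)$ with $0<r\le1/3$, then also*
$$\sum_{a\ne a'}g_3(A_{aa'})\ge N(3r-r^2).\tag{6}$$

*Proof:* See Appendix D.

**Lemma 5.** *Let $\kappa\to\infty$ with $N/2\le n\le N$ and $n/N\to\alpha$. Put $Q=2^{\lfloor\kappa/2\rfloor}$ and $N_0=N/Q$. Let $T$ be an $N_0\times n_0$ sign matrix with $n_0\le n/Q$ and $n_0Q/n\to1$. Suppose that $A^0=TT^{\mathsf T}/n_0$ has operator norm at most $2$ and that*
$$\sigma_\mu=g_\mu(1)-\frac1\alpha\binom\mu2+\lim\frac1{N_0}\sum_{a\ne a'}g_\mu(A^0_{aa'})$$
*exists for every $\mu$. Then there are random binning codes such that, for each fixed $\mu$,*
$$N\,\mathbb E\Lambda(\mu)\to\sigma_\mu,\qquad\limsup\ 2\ln2\cdot N\,\mathbb EL(\mu)\le\sigma_\mu .$$
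*If $n(1-\epsilon)\to t\in(0,\infty)$, the same holds for $\lambda$ and $l$, with $\sigma_\mu$ averaged over $\mu\sim\mathrm{Poisson}(t)$.*

*Proof:* See Appendix E.

### B. Improvement at Every Erasure Probability

**Theorem 1.** *Let $\kappa\ge5$ and $0\le u<\kappa$, or let $\kappa=4$ and $u\le2$. The switched code has the same $\Lambda(\mu)$ and $\lambda(\epsilon)$ as the subspace exclusion code. Its $L(\mu)$ is no larger for every $\mu$, and its $l(\epsilon)$ is strictly smaller for every $0<\epsilon<1$.*

*Proof:* If $y\ne y'$, the right parts of the corresponding words are at distance $2^{d-1}$ whatever $\pi$ is. If $y=y'$, their distance depends only on the bits $b$. Thus $\pi$ changes no distances. The quantity $\Lambda_{\mathcal B}$ is determined by the probability that two random words agree on $R$, so it is unchanged.

Now fix $R$. Let $V_2$ be the space of $y$ for which $v\cdot y$ is constant over the revealed positions $v$ of the right part. Define $V_1$ in the same way for the left part, replacing "constant" by "zero" when $u\le\kappa-2$. Divide $\mathbb F_2^d$ into classes according to the label $(y+V_1,\ \pi(y)+V_2)$.

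The number of words of $\mathcal B_\pi$ that agree on $R$ with a given word is the size of the class of its $y$, times a factor depending only on $R$. Therefore, with $\phi(s)=s\log_2s$, the loss at $R$ is
$$2^{-d}\sum_{\text{classes }K}\phi(|K|)$$
plus a term independent of $\pi$. We compute the change in this sum caused by the transposition.

If $e\in V_1\cup V_2$, the class sizes do not change. Otherwise, condition on $V_1$ and on $V^+=V_2+\{0,e\}$, and let $s=|V_1\cap V^+|$. Given the revealed positions on the left, the law of $V_2$ is invariant under $\mathrm{GL}_d(\mathbb F_2)$. Hence $V_2$ is the kernel of a uniform linear functional on $V^+$ that equals $1$ at $e$. Its restriction to $V_1\cap V^+$ is uniform.

The transposition moves $0$ from label $(V_1,V_2)$ to $(V_1,e+V_2)$. It moves $e$ from $(e+V_1,e+V_2)$ to $(e+V_1,V_2)$. These four labels are distinct. Put $\delta_i=\phi(i+1)-2\phi(i)+\phi(i-1)$.

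- With probability $1/s$, the restriction is zero. The two source classes have size $s$ and the two target classes are empty. The sum changes by $2(\phi(s-1)-\phi(s))=-2\sum_{i=1}^{s-1}\delta_i$.
- With probability $1-1/s$, all four classes have size $s/2$. The sum changes by $2\delta_{s/2}$.

The expected change is zero for $s=1$. For $s\ge2$ it equals
$$\frac2s\Big[(s-1)\,\delta_{s/2}-\sum_{i=1}^{s-1}\delta_i\Big].\tag{7}$$
The sequence $\delta_i=\frac1{\ln2}\int_{-1}^1\frac{1-|y|}{i+y}\,dy$ is strictly convex, and the mean of $1,\dots,s-1$ is $s/2$. So (7) is zero for $s=2$ and negative for $s\ge4$. This proves the claim for each $\mu$.

For strictness, choose a position $v$ of the left part with $v\cdot e=1$. Reveal $\{0,v\}$ on the right. On the left reveal $\{v\}$ if $u\le\kappa-2$, and $\{0,v\}$ otherwise. Then $V_1=V_2=v^\perp$ and $s=2^{d-1}\ge4$. This pattern has positive probability for every $0<\epsilon<1$. ∎

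### C. A Lower Bound for All Secrecy Codes

The counting bound $L(\mu)\ge\mu-\kappa$ is empty when $\mu<\kappa$. The next theorem applies in that range. It assumes neither equal bins nor a uniform output.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $2\le w\le\mu<\kappa\le n$, and put*
$$x=2^{\mu-\kappa},\qquad c=1-\frac{w+1}{2^w}-C_0x^{1/4}.$$
*If $cx\ge2\mu/n$, then every secrecy code satisfies*
$$L(\mu)\ge\frac1{2\ln2}\left(cx-\frac1{n-\mu}\binom w2\right).\tag{8}$$
*Every coset code satisfies (8) without the factor $1/(2\ln2)$.*

*Proof:* For a coset code, $H(X|M)=\kappa$ and $L(\mu)=\sum_{j<\mu}b_j$. Lemma 1 gives the claim.

For a general code, let $\Delta=n-H(X)=\kappa-H(X|M)\ge0$. Han's inequality [17] states that $H(X_R|R)\ge(\mu/n)H(X)$. Hence
$$L(\mu)\ge D_\mu-\mu\Delta/n .\tag{9}$$
The hypotheses give $\mu/n\le x/2\le1/4$.

Suppose first that $\Delta\ge2(\kappa-\mu)$. Then $D_\mu\ge\mu-H(X|M)\ge\Delta/2$. By (9), $L(\mu)\ge\Delta/4\ge1/2\ge x$, which implies (8).

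Otherwise put $x'=x(1+\Delta\ln2)$. Then $x'\le x2^\Delta=2^{\mu-H(X|M)}$. Also $x'\le x(1+2\ln(1/x))$, so $Cx'^{1/3}\le C_0x^{1/4}$ for a suitable absolute $C_0$. Lemma 1 at $x'$, together with (4) and (9), gives
$$2\ln2\cdot L(\mu)\ge cx-\frac1{n-\mu}\binom w2+\Delta\ln2\,\Big(cx-\frac{2\mu}n\Big).$$
The last term is nonnegative. ∎

### D. The Cost of Linearity

Let $L^{\rm all}$ and $l^{\rm all}$ denote minima over all secrecy codes with the given $n$ and $\kappa$. Let $L^{\rm lin}$ and $l^{\rm lin}$ denote minima over coset codes.

**Theorem 3.** *(a) If $\mu$, $\kappa-\mu$, and $n2^{\mu-\kappa}/\mu$ all tend to infinity, then*
$$L^{\rm all}(\mu)\sim\frac{2^{\mu-\kappa}}{2\ln2},\qquad L^{\rm lin}(\mu)\sim2^{\mu-\kappa}.$$
*The third condition follows from the first when $n\ge2^{\kappa-1}$.*

*(b) Let $t=n(1-\epsilon)$. If $n\ge2^{\kappa-1}$, $t\to\infty$, and $\limsup t/\kappa<1/2$, then*
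$$l^{\rm all}(\epsilon)\sim\frac{e^t2^{-\kappa}}{2\ln2},\qquad l^{\rm lin}(\epsilon)\sim e^t2^{-\kappa}.$$

*In both parts, when $n=2^\kappa-2^u$, the subspace exclusion code attains the linear value asymptotically.*

*Proof:* (a) The lower bounds follow from Theorem 2 with $w=\lfloor\sqrt\mu\rfloor$.

For the upper bound on $L^{\rm all}$, send $(y,M+F(y))$. Here $y$ is uniform in $\mathbb F_2^\kappa$, and the function $F:\mathbb F_2^\kappa\to\mathbb F_2^{n-\kappa}$ is chosen uniformly at random. Put $x=2^{\mu-\kappa}$. For fixed $R$ and $z$, the count $f_R(z)/x$ is binomial with mean $1/x$. Thus $\mathbb E(f_R-1)^2\le x$, and Chernoff's bound gives
$$\mathbb E(1-f_R)_+^3\le\int_0^\infty3s^2e^{-s^2/(2x)}\,ds\le4x^{3/2}.$$
By (2), for every $\mu$,
$$\mathbb EL(\mu)\le\frac x{2\ln2}\big(1+\min\{1,4\sqrt x\}\big).\tag{10}$$

If $F$ is instead a uniform linear map, each nonempty set of generator columns sums to zero with probability at most $2^{-\kappa}$. Then $\mathbb EL\le\mathbb E\Lambda\le x$.

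In a subspace exclusion code, two distinct words agree in at most half of the positions. They therefore agree on $R$ with probability at most $2^{-\mu}$. This gives $1+\Lambda\le2^\mu(1/N+2^{-\mu})$, and again $L\le\Lambda\le x$.

(b) Let $P$ be the law $\mathrm{Bin}(n,1-\epsilon)$. Then $P(\mu)2^\mu=(2-\epsilon)^nP^*(\mu)$, where $P^*$ is binomial with mean $2t/(2-\epsilon)\sim2t$. Since $t^2/n\to0$, we have $(2-\epsilon)^n\sim e^t$.

For some fixed $\delta>0$, the range $t\le\mu\le(1-\delta)\kappa$ has $P^*$-probability tending to one. The lower bounds of (a) are uniform on this range, and summing them gives the lower bounds of (b). Summing (10), or $L\le x$, over all $\mu$ gives the upper bounds. ∎

### E. Optimal Binning Codes When Few Bits Are Revealed

When $\mu$ stays bounded, the ratio $n/N$ affects the leading constant. Let the superscript "bin" denote a minimum over binning codes. Define
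$$\begin{aligned}
\Gamma_\mu(\alpha)&=2^\mu-1-\mu-\frac1\alpha\binom\mu2+2(1-\alpha)(\mu-1),\\
\gamma_t(\alpha)&=e^t-1-t-\frac{t^2}{2\alpha}+2(1-\alpha)(t-1+e^{-t}).
\end{aligned}$$

**Theorem 4.** *Let $\kappa\to\infty$ with $N/2\le n\le N$ and $n/N\to\alpha$.*

*(a) For fixed $\mu\ge4$, both $N\Lambda^{\rm bin}(\mu)$ and $2\ln2\cdot NL^{\rm bin}(\mu)$ tend to $\Gamma_\mu(\alpha)$.*

*(b) If $n(1-\epsilon)\to t\in[4,\infty)$, both $N\lambda^{\rm bin}(\epsilon)$ and $2\ln2\cdot Nl^{\rm bin}(\epsilon)$ tend to $\gamma_t(\alpha)$.*

*(c) If $n=2^\kappa-2^u$ with $\kappa-u\ge2$ fixed, both $N\Lambda^{\rm bin}(3)$ and $2\ln2\cdot NL^{\rm bin}(3)$ tend to $1-r^2$.*

*Proof:* We prove the lower bounds for each bin separately. Let $P(0),\dots,P(K)$ be nonnegative weights with sum at most one, and put
$$g=\sum_\mu P(\mu)g_\mu,\qquad c_j=\sum_\mu P(\mu)(\mu-1-j)_+ .$$
Then $c_j\ge c_0-j$. If $c_0\ge3$, it follows that $c_1\ge2c_0/3$ and $c_2\ge c_0/3$. By (3), $g\ge(c_0/3)g_4$ on $[-1,1]$.

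The Gram matrix of a bin has nullity at least $N-n$, and its entries have nonnegative sum. Lemma 2 and (5) give
$$N\sum_\mu P(\mu)\Lambda_{\mathcal B}(\mu)\ge\sum_\mu P(\mu)\left[g_\mu(1)-\frac1\alpha\binom\mu2\right]+2(1-\alpha)c_0-o(1).\tag{11}$$
For (a), take $P$ to be a point mass. For (b), take the binomial law restricted to $\mu\le K$. Since $t-1+e^{-t}>3$, we have $c_0\ge3$ for large $K$ and $n$. Let $n\to\infty$ and then $K\to\infty$. For (c), Lemma 2 and (6) give the lower bound $4-3(1+r)+3r-r^2=1-r^2$.

For equivocation loss, it suffices to consider bins whose loss is $O(1/N)$, since the others already exceed the claimed bound. Such bins have $L_{\mathcal B}(2)=O(1/N)$. Lemma 3 converts each bound above into the same bound divided by $2\ln2$.

For the upper bounds in (a) and (b), use the notation of Lemma 5. Let $n_0$ be the largest order of a Hadamard matrix that does not exceed $n/Q$. Powers of two are Hadamard orders, so $N_0/2\le n_0\le N_0$. Paley's construction [18] gives the order $p+1$ for each prime $p\equiv3\pmod4$. Hence $n_0\sim n/Q$ by the prime number theorem for arithmetic progressions.

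Let the rows of $T$ be the rows of this Hadamard matrix together with the negatives of $N_0-n_0$ of them. Then $A^0$ has $2(N_0-n_0)$ off-diagonal entries equal to $-1$, its other off-diagonal entries vanish, and its norm is at most $2$. Lemma 5 gives the stated constants.

For (c), let $T$ list the words of the subspace exclusion code with $N_0$ words and the same $r$. Its Gram matrix has norm $1+r$, and Lemma 5 gives $\sigma_3=1-r^2$. ∎

At the simplex length, the equivocation part of (a) holds over all secrecy codes. Indeed, Theorem 2 applies with $w=\mu$, because $2^\mu-1-\mu>2\mu$ for $\mu\ge4$, and it gives the constant $\Gamma_\mu(1)$.

**Corollary 4.1.** *Fix $\kappa-u\ge2$ and let $n=2^\kappa-2^u$. The subspace exclusion code is asymptotically $\chi^2$-optimal among binning codes at $\mu=3$. For each fixed $\mu\ge4$, and each fixed value $n(1-\epsilon)\ge4$, its $\chi^2$ divergence exceeds the minimum by a factor whose limit is greater than one. For large $\kappa$, no binning code of this size minimizes $\lambda(\epsilon)$ for all $\epsilon$.*

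*Proof:* By Lemma 2, the subspace exclusion code satisfies
$$N\Lambda(\mu)\to g_\mu(1)-\frac1\alpha\binom\mu2+\frac{g_\mu(-r)}r,\qquad\alpha=\frac1{1+r}.\tag{12}$$
The bound $N\Lambda(\mu)\le2^\mu$ permits averaging this limit over $\mu$. At $\mu=3$, (12) equals $1-r^2$.

In the other cases, let $g$ be $g_\mu$ or its Poisson average, with $c_0\ge3$ as above. Since $0<r\le1/3$,
$$\frac{g(-r)}r\ge\frac{c_0}3\cdot\frac{g_4(-r)}r=2(1-\alpha)c_0\Big(1+\frac{r(1-r)(2-r)}6\Big)>2(1-\alpha)c_0 .$$
This proves the second claim.

Finally, suppose a binning code minimizes $\lambda$ for all $\epsilon$. The subspace exclusion code has $\Lambda(2)=0$, so letting $\epsilon\to1$ shows that every bin has $\Lambda_{\mathcal B}(2)=0$. The columns of each bin are then orthogonal, and $A^2=(1+r)A$. Thus $(1+r)I-A$ is positive semidefinite with diagonal $r$. It follows that $|A_{aa'}|\le r$ for $a\ne a'$, and that $\sum_{a'\ne a}A_{aa'}^2=r$.

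By (3), $g_\mu(y)/y^2$ is nondecreasing on $[-1,1]$. Each row therefore contributes at least $g_\mu(-r)/r$ in Lemma 2. The code is asymptotically no better than (12), so it is not optimal at $n(1-\epsilon)=4$. ∎

For example, take $u=\kappa-2$ and $\mu=4$. The subspace exclusion code has $N\Lambda\to124/27$, whereas the optimum is $9/2$. The linear bin is a union of mutually orthogonal tetrahedra. The better bin places half of its words in antipodal pairs and leaves the rest nearly orthogonal.

## V. Conclusion

For $\kappa\ge5$, no subspace exclusion code minimizes equivocation loss at any erasure probability in $(0,1)$. In the ranges of Theorem 3, nonlinear coding removes a fraction $1-1/(2\ln2)\approx27.9\%$ of the loss, and no decodable encoder removes more in the limit. The reason is visible in (4). Linear codes leak only through completely determined bits, which is the most costly way to carry a given mean squared bias.

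The optimal constant is not determined here when $\mu=\kappa+O(1)$. We also do not decide whether all subspace exclusion codes minimize Eve's maximum likelihood guessing probability among nonlinear codes. For coset codes that probability is a function of the $\chi^2$ divergence [2], but for general binning codes it need not be.

## Appendix A: Proof of Lemma 1

Condition on $\mathcal F_j$, where $j\le n-2$, and put $n'=n-j$. Let $Y$ be the restriction of $X-\mathbb E[X|\mathcal F_j]$ to the unrevealed positions, and let $\Sigma$ be its covariance matrix.

Revealing $X_i$ increases the mean squared bias of $X_{i'}$ by $\mathrm{Var}(\mathbb E[X_{i'}|X_i])$. By Cauchy–Schwarz and $\mathrm{Var}(X_i)\le1$, this is at least $\Sigma_{ii'}^2$. Averaging over $i\ne i'$ shows that $b_{j+1}\ge b_j$ and
$$b_{j+1}-b_j\ge\frac{\mathbb E\|\Sigma\|_F^2}{n'^2}-\frac1{n'} .$$

Let $Y'$ be a conditionally independent copy of $Y$, and let $H_j$ be the entropy of the conditional law of $X$. Then $\Pr[Y=Y']\ge2^{-H_j}$. The triangle inequality gives $\|Y\|\ge\sqrt{n'}\,(1-\sqrt{B_j})$. With $\omega=(1-\sqrt{B_j})^4$, we obtain
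$$\|\Sigma\|_F^2=\mathbb E\big[\langle Y,Y'\rangle^2\mid\mathcal F_j\big]\ge n'^2\,\omega\,2^{-H_j}.$$
Here $0\le\omega\le1$ and $\mathbb E\omega\ge1-4\sqrt{b_j}$. Apply Jensen's inequality under the density $\omega/\mathbb E\omega$, and use $\mathbb E[\omega H_j]\le H(X|\mathcal F_j)$. For any $0<\theta\le1-4\sqrt{b_j}$, this gives
$$b_{j+1}-b_j\ge\theta\,2^{-H(X|\mathcal F_j)/\theta}-\frac1{n-j}.\tag{13}$$

By enlarging $C$, we may assume $x\le1/64$. We may also assume $\sum_{j<\mu}b_j\le x$, since otherwise the lemma holds. Then $\theta=1-4\sqrt x$ is admissible for every $j<\mu$, and $D_j\le x$ by (4). For $j=\mu-i$,
$$H(X|\mathcal F_j)=H(X|M)-j+D_j\le\log_2(1/x)+i+x .$$
Using $2^{-s}\ge1-s$ for $s\ge0$ in (13), we find for $2\le i\le w$ that
$$b_{\mu-i+1}-b_{\mu-i}\ge x2^{-i}\Big(1-O\big(\sqrt x\,(i+\log_2(1/x))\big)\Big)-\frac1{n-\mu},$$
with an absolute implied constant. Since the $b_j$ are nonnegative and nondecreasing,
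$$\sum_{j<\mu}b_j\ge\sum_{i=2}^w(i-1)(b_{\mu-i+1}-b_{\mu-i}).$$
The lemma follows from $\sum_{i=2}^w(i-1)2^{-i}=1-(w+1)2^{-w}$, the convergence of $\sum i^22^{-i}$, and $\sqrt x\log(1/x)=O(x^{1/3})$. ∎

## Appendix B: Proof of Lemma 2

Draw $\mu$ positions with replacement, and let $\mu'$ be the number of distinct ones. Words $a$ and $a'$ agree at all drawn positions with probability $2^{-\mu}(1+A_{aa'})^\mu$. Conditioning instead on $\mu'$ gives
$$\frac1{N^2}\sum_{a,a'}(1+A_{aa'})^\mu=\mathbb E\big[2^{\mu-\mu'}(1+\Lambda_{\mathcal B}(\mu'))\big].$$
We have $\Pr[\mu'<\mu]=O(1/n)$ and $\mathbb E2^{\mu-\mu'}=1+\binom\mu2/n+O(n^{-2})$. Also $0\le\Lambda_{\mathcal B}(\mu')\le\Lambda_{\mathcal B}(\mu)$. The right side is therefore
$$1+\frac1n\binom\mu2+\big(1+O(1/n)\big)\Lambda_{\mathcal B}(\mu)+O(n^{-2}).$$
Substitute $(1+y)^\mu=1+\mu y+g_\mu(y)$ on the left, subtract $1$, and multiply by $N$. ∎

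## Appendix C: Proof of Lemma 3

Apply the definitions of Section III-B to the single list $\mathcal B$, with $M$ constant. For a set $R$ of size $j<\mu$, write $P(z)=\Pr[X_R=z]$ and $\beta_{z,i}=\mathbb E[X_i\mid X_R=z]$. With $i$ uniform outside $R$,
$$\Lambda_{\mathcal B}(j+1)-\Lambda_{\mathcal B}(j)=\mathbb E_{R,i}\sum_z2^jP(z)^2\beta_{z,i}^2,\qquad b_j=\mathbb E_{R,i}\sum_zP(z)\beta_{z,i}^2 .\tag{14}$$
Put $\delta=(L_{\mathcal B}(2)+1/n)^{1/6}$. Call $R$ *heavy* if $2^jP(z)>1+\delta$ for some $z$. The other sets contribute at most $(1+\delta)b_j$ to the first expression in (14). By Pinsker's and Markov's inequalities, $R$ is heavy with probability $O(L_{\mathcal B}(\mu)/\delta^2)$.

Let $\Omega=\mathbb E[XX^{\mathsf T}]$. Pinsker's inequality applied to the products $X_iX_{i'}$ gives
$$\|\Omega\|_F^2\le n+2\ln2\cdot n^2L_{\mathcal B}(2).$$
So $\|\Omega\|_{\rm op}=O(n\delta^3)$. For every $R$ and $z$,
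$$\sum_i\big(P(z)\beta_{z,i}\big)^2=\sum_i\mathbb E\big[X_i\mathbf 1\{X_R=z\}\big]^2\le\|\Omega\|_{\rm op}P(z).$$
Conditional on any $R$, the first expression in (14) is therefore $O(\delta^3)$. The heavy sets contribute $O(\delta L_{\mathcal B}(\mu))$ in total. Sum over $j<\mu$ and use $\sum_{j<\mu}b_j\le2\ln2\cdot L_{\mathcal B}(\mu)$ from (4). ∎

## Appendix D: Proof of Lemma 4

Let $\Pi$ be the orthogonal projection onto an $m$-dimensional subspace of $\ker A$, and put $p_a=\Pi_{aa}$. From $A\Pi=0$ and $\Pi^2=\Pi$,
$$\sum_ap_a=m,\qquad\sum_{a'\ne a}A_{aa'}\Pi_{aa'}=-p_a,\qquad\sum_{a'\ne a}\Pi_{aa'}^2=p_a(1-p_a).$$
For a pair $a\ne a'$, write
$$s=|A_{aa'}|,\qquad\rho=|\Pi_{aa'}|,\qquad p=\frac{p_a+p_{a'}}2,\qquad\tau=\frac{p_a-p_{a'}}2 .$$
The $2\times2$ principal minors of $\Pi$ and $I-\Pi$ give
$$\rho^2+\tau^2\le\min(p,1-p)^2 .\tag{15}$$

Let $\xi$ and $\eta$ be nonnegative functions on $[0,1]$, and let $\bar\xi,\bar\eta$ be their averages over $p_a$ and $p_{a'}$. For $g=g_3$ or $g_4$, we have $g(A_{aa'})\ge g(-s)$. Suppose that every pair satisfies
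$$g(-s)-\bar\xi s\rho+\bar\eta\rho^2\ge0 .\tag{16}$$
Then $g(A_{aa'})\ge-\bar\xi A_{aa'}\Pi_{aa'}-\bar\eta\Pi_{aa'}^2$. Summing over pairs gives
$$\sum_{a\ne a'}g(A_{aa'})\ge\sum_a\big[\xi(p_a)p_a-\eta(p_a)p_a(1-p_a)\big].\tag{17}$$

*Proof of (5).* Take $\xi(p)=12-10p+4p^2$ and $\eta(p)=6-4p$. Each summand in (17) is $6p_a$, so it remains to check (16).

We have $\bar\eta=\eta(p)$. By (15),
$$\bar\xi=\xi(p)+4\tau^2\le\Xi(p):=\xi(p)+4\min(p,1-p)^2-4\rho^2 .$$
After replacing $\bar\xi$ by $\Xi(p)$, the left side of (16) is concave in $p$ on each of $[\rho,\frac12]$ and $[\frac12,1-\rho]$. It suffices to check the three endpoints.

Put $z=2\rho\in[0,1]$. For any $\theta$,
$$g_4(-s)-\frac{\Xi sz}2+\frac{\eta z^2}4=(s^2-2s+\theta z)^2+2(1-\theta z)s^2-\frac{\Xi-8\theta}2sz+\frac{\eta-4\theta^2}4z^2 .$$
This is nonnegative if $\theta z\le1$, $4\theta^2\le\eta$, and
$$(\Xi-8\theta)^2\le8(1-\theta z)(\eta-4\theta^2).\tag{18}$$
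The choices of $\theta$ in Table I meet the first two conditions. Both sides of (18) have the factor $(1-z)^2$, and the table lists the remaining factors.

**Table I.** Verification of (18).

| $p$ | $\Xi$ | $\eta$ | $\theta$ | Left side | Right side |
|---|---|---|---|---|---|
| $\rho$ | $12-5z+z^2$ | $6-2z$ | $1$ | $(4-z)^2$ | $16$ |
| $1/2$ | $9-z^2$ | $4$ | $(3+z)/4$ | $(3+z)^2$ | $(4+z)(7+z)/2$ |
| $1-\rho$ | $6+z+z^2$ | $2+2z$ | $(1+z)/2$ | $(2-z)^2$ | $4(1+z)(2+z)$ |

In each row, the left side is at most the right side on $[0,1]$. This proves (5).

*Proof of (6).* Put $k_1=2r^2(1-r)$ and $k_2=3-r$. Take the constant $\xi=6+3r-3r^2$, and take
$$\eta(p)=\frac{k_1}p+\frac{k_2}{1-p}\quad(0<p<1),\qquad\eta(0)=\eta(1)=0 .$$
Each summand in (17) is at least $\xi p_a-k_1(1-p_a)-k_2p_a$. The $p_a$ have mean $r/(1+r)$, so these lower bounds sum to $N(3r-r^2)$.

Condition (16) is immediate if $\rho=0$. Otherwise $p_a,p_{a'}\in(0,1)$, and convexity gives $\bar\eta\ge\eta(p)$. Extend $g_3(-s)$ from $[0,1]$ to all $s\ge0$ by $\psi(s)=s^2(3-\min(s,1))$.

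The ratio $\psi(s)/s^2$ is nonincreasing, and $\rho\le p$. Scaling both $s$ and $\rho$ by $p/\rho$ therefore reduces (16) to the case $\rho=p$, with $s\ge0$ arbitrary. The arithmetic–geometric mean inequality, applied to $(1-p)\psi$ and $k_2p^2/(1-p)$, gives
$$\psi-\xi sp+\eta(p)p^2\ge p\Big[\psi+k_1+2\sqrt{k_2\psi}-\xi s\Big].$$
For $s\le1$,
$$2\sqrt{(3-r)(3-s)}\ge6-r-s-\frac{(s-r)^2}8 .$$
The bracket is then at least $(s-r)^2(2-2r-9s/8)$, which is nonnegative because $r\le1/3$. For $s\ge1$, the bracket has derivative $4s+2\sqrt{2k_2}-\xi\ge8-7>0$. This proves (6). ∎

## Appendix E: Proof of Lemma 5

*Construction.* Label the words of a bin by pairs $(a,y)$, where $a$ is a row of $T$ and $y\in\mathbb F_2^{\log_2Q}$. Choose independent uniform permutations $\pi_1,\dots,\pi_{n_0}$ of the values of $y$. The bin has three types of columns.

- There are $n_1=n_0(Q-1)$ *main* columns $(i,v)$, with $v\ne0$. Their entries are $T_{ai}(-1)^{v\cdot\pi_i(y)}$.
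- There are $\kappa$ *label* columns, which spell out $(a,y)$ in binary.
- All remaining entries are independent uniform signs.

There is room for the label columns, since $n-n_1\ge n_0\ge\kappa$ for large $\kappa$. The translates of the bin by all words that vanish on the label columns form a binning code.

*Second moments.* The Gram matrix formed from the main columns is $A^0\otimes A^1$, where $A^1$ has diagonal $1$ and off-diagonal entries $-1/(Q-1)$. The matrix of main columns thus has squared operator norm at most $2n_0Q\le2N$. Consequently, the squared normalized correlations of any sign vector with all main columns sum to at most $2$.

Let $S$ be a uniform set of $j$ columns, where $1\le j\le n_1/2$, and condition on the number of each type. If $S$ contains a main column, averaging over that column gives $\mathbb EJ(S)^2\le2/(n_1-j+1)$. Otherwise $\mathbb EJ(S)^2$ is $0$ or $1/N$. In every case,
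$$\mathbb EJ(S)^2=O(1/N).\tag{19}$$
For fixed $j$, the set $S$ consists only of main columns with probability $1-o(1)$. The other sets therefore contribute $o(1/N)$ to both $\mathbb EJ^2$ and $\mathbb E|J|^3$.

By (1), it now suffices to apply Lemma 2 to the main columns. The entries of $A^0\otimes A^1$ sum to zero. Pairs with $y\ne y'$ contribute $O(1/Q)$ to the normalized sum of $g_\mu$, since $g_\mu(s)=O(s^2)$ and $\|A^0\|_F^2\le2N_0$. Hence $N\,\mathbb E\Lambda(\mu)\to\sigma_\mu$.

*Third moments.* For main columns $S=\{(i_1,v_1),\dots,(i_j,v_j)\}$, we have $J(S)=J_0J_1$, where
$$J_0=\mathbb E_a\prod_{k=1}^jT_{ai_k},\qquad J_1=\mathbb E_y\prod_{k=1}^j(-1)^{v_k\cdot\pi_{i_k}(y)} .$$
If $j=1$, then $J_1=0$. For fixed $j\ge2$, the law of $(i_1,\dots,i_j)$ is at most a constant times the uniform law. Under the uniform law,
$$\mathbb EJ_0^2=\frac1{N_0^2}\sum_{a,a'}(A^0_{aa'})^j\le\frac2{N_0}.$$

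Suppose some index $i_k$ occurs exactly once. Its factor in $J_1$ is a uniform balanced sign function, independent of the other factors. Hoeffding's inequality for sampling without replacement [19] gives $\Pr[|J_1|\ge s]\le2e^{-Qs^2/4}$. These sets contribute $O(N_0^{-1}Q^{-3/2})=o(1/N)$ to $\mathbb E|J|^3$.

Suppose no index occurs exactly once. For $j=2$, orthogonality gives $J_1=0$. For $j\ge3$, this event has probability $O(n_0^{-2})$. Averaging over $v_j$ and using Parseval's identity gives conditional mean $\mathbb EJ_1^2\le1/(Q-j)$. The contribution is again $o(1/N)$.

For fixed $\mu$, we have $|f_R-1|\le\sum_{\emptyset\ne S\subseteq R}|J(S)|$. Hence $\mathbb E|f_R-1|^3=o(1/N)$, and (2) gives the claim for $L(\mu)$.

*Erasure channel.* For large $n$, exactly $\mu$ bits are revealed with probability at most $(2t)^\mu/\mu!$. By (1) and (19), $N\,\mathbb E\Lambda(\mu)=O(2^\mu)$ uniformly for $\mu\le n_1/2$. Larger $\mu$ contribute $o(1/N)$ in total, because $\Lambda(\mu)\le2^\mu$. Also $L\le\Lambda/\ln2$ by (2). Dominated convergence completes the proof. ∎

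## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] D. Hunn and W. K. Harrison, "Subspace decomposition of coset codes," arXiv:2402.09673, 2024.

[3] A. Swain and W. K. Harrison, "Best linear wiretap coset codes must maximize minimum distance," in *Proc. IEEE ISIT*, 2025.

[4] M. Pathegama and A. Barg, "Universally optimal (wiretap) codes," arXiv:2608.09040, 2026.

[5] H. Cohn and Y. Zhao, "Energy-minimizing error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] M. Bastani Parizi, E. Telatar, and N. Merhav, "Exact random coding secrecy exponents for the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[8] H.-Y. Lin, S. M. Moser, and P.-N. Chen, "Weak flip codes and their optimality on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

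[9] L.-Y. Deng and B. Tang, "Generalized resolution and minimum aberration criteria for Plackett–Burman and other nonregular factorial designs," *Statist. Sinica*, vol. 9, 1999.

[10] W. P. Orrick, "Switching operations for Hadamard matrices," *SIAM J. Discrete Math.*, vol. 22, 2008.

[11] P. Diţă, "Some results on the parametrization of complex Hadamard matrices," *J. Phys. A*, vol. 37, 2004.

[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[13] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. IEEE FOCS*, 2011.

[14] B. Bukh and C. Cox, "Nearly orthogonal vectors and small antipodal spherical codes," *Israel J. Math.*, vol. 238, 2020.

[15] A. Glazyrin and J. Park, "Repeated minimizers of $p$-frame energies," *SIAM J. Discrete Math.*, vol. 34, 2020.

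[16] B. Ballinger, G. Blekherman, H. Cohn, N. Giansiracusa, E. Kelly, and A. Schürmann, "Experimental study of energy-minimizing point configurations on spheres," *Experiment. Math.*, vol. 18, 2009.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[18] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, vol. 12, 1933.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
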